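\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tw}{\tilde{w}}

\title{Estimating the rate of defects from records that cannot be matched -- optimal precision under a known error model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent imperfect inspectors describe each defect they detect by a noisy record, such as an approximate position. It is not known which records refer to the same defect. We determine how precisely the defect rate can be estimated. We assume that the number of defects is Poisson, that the detection rates are unknown constants in $(0,1)$, and that the two records of a defect have a known joint distribution $Q$, with a density $L$ relative to the product of its marginals. Otherwise $Q$ is arbitrary, and it may vary with the amount $n$ of material inspected. On compact parameter sets with nonempty interior, the minimax mean squared error is of order $1/M$, where $M=\int\min(L,n)\,dQ$. Whenever $M\to\infty$, that is, whenever any consistent estimator exists, the maximum likelihood estimator (with the rate of undetected defects confined to a compact interval) is asymptotically normal and efficient. This remains true when $M=o(n)$, although no procedure can then match a positive fraction of the records correctly. The variance exceeds that of the Capture-Recapture method by a factor of order $n/M$.
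\end{abstract}

\section{Introduction}

An inspector who misses an unknown fraction of the defects cannot tell us the defect rate. Two independent inspectors can, provided we learn how many defects were found by both. This is the Capture-Recapture method, and it requires the two lists of defects to be matched.

Matching is often the weak point. Gadrich and Katriel \cite{gadrich} give the example of two cameras which locate defects too roughly for their detections to be paired. They showed that the defect rate can still be estimated from the two counts on each of many items, with a substantial loss of precision. In ecology, such counts are the data of the $N$-mixture model of Royle \cite{royle}.

Most data lie between these two extremes. An inspector can usually report something about a defect beyond the item it belongs to, for instance a rough position, a size or an image, without being able to identify it. The same situation occurs when animals are photographed twice from the air, or when a population is estimated from two lists without reliable identifiers. How much is such information worth, and how should it be used?

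Several methods are in use. Fewster et al.\ \cite{fewster} and Stevenson et al.\ \cite{stevenson} base their estimators on comparisons of pairs of detections. Borchers et al.\ \cite{borchers} maximize a likelihood summed over all matchings, and Green and Mardia \cite{green} and Tancredi and Liseo \cite{tancredi} treat the matching as an unknown in a Bayesian model. Classical likelihood theory does not cover these methods in general, because ambiguous matches can tie all the records together, so that the data do not split into independent pieces. Johndrow et al.\ \cite{johndrow} showed that accurate matching is often impossible. They observed in a simulation that estimates of population size can survive this, and asked which quantities remain estimable.

The closest theoretical results concern the `broken sample' problem of DeGroot and Goel \cite{degroot}, in which every record of the shorter list has a partner. Jiao et al.\ \cite{jiao}, proving a conjecture of Bai and Hsing \cite{bai}, determined when such lists can be distinguished from independent ones. For a fixed record distribution, and lists whose lengths are in a fixed ratio other than one, the condition is that the $\chi^2$-information of a pair of records be infinite. Fan et al.\ \cite{fan} studied the posterior distribution of a partial matching of points on a line, with known parameters. We know of no earlier result giving the optimal precision for an unknown overlap, or the limiting distribution of its maximum likelihood estimator, for a general record distribution.

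We obtain both, for a Poisson number of defects, constant detection rates in $(0,1)$, and any known record distribution having a density relative to the product of its marginals. The order of the attainable precision depends on this distribution through a single number $M$, the \emph{effective number of items}, defined in Section \ref{model}.

In Section \ref{moment} we construct a moment-type estimator with mean squared error $O(1/M)$. For two identical cameras with bounded errors we also give a version which needs only a bound on the errors.

Section \ref{ml} contains the main results. No estimator improves on the order $1/M$ (Theorem \ref{minimax}). The single condition $M\to\infty$, which is therefore necessary for consistency, already makes the maximum likelihood estimator asymptotically normal and efficient, when the rate of undetected defects is confined to a compact interval (Theorem \ref{efficient}). No smoothness, moment or sparsity condition is imposed on the record distribution. The difficulty is that the information, of order $M$, is what remains after terms of the order of the number of records cancel, and $M$ may grow arbitrarily slowly. We control this cancellation by a deterministic estimate for sums over matchings.

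In Section \ref{comparison} we compare with Capture-Recapture, and show that counting the defects requires far less information than matching them.

\section{The Model}
\label{model}

An amount $n\geq1$ of material is inspected. It contains $N\sim Poisson(n\lambda)$ defects. Each defect, independently of the others, has a pair of potential records $(x,y)$ with distribution $Q$ on a product of two standard Borel spaces. The marginals of $Q$ are $Q_1,Q_2$. Inspector $i$ detects each defect with probability $p_i\in(0,1)$, independently of everything else. Inspector $1$ reports $x$ for each defect detected, and inspector $2$ reports $y$. The data are the two resulting lists $\xi_1,\xi_2$, each in random order, with lengths $R_1,R_2$.

We assume that $Q$ is known and has a density
$$L=\frac{dQ}{d(Q_1\otimes Q_2)}.$$
This is the likelihood ratio for the hypothesis that two records describe the same defect, as in Fellegi and Sunter \cite{fellegi}. The distribution $Q$ and the record spaces may depend on $n$ in any way. The task is the following.
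\begin{center}
Estimate $\lambda$ from $\xi_1,\xi_2$, when $p_1,p_2$ and the matching are unknown.
\end{center}

Put $a=\lambda p_1$, $b=\lambda p_2$ and $\theta=\lambda p_1p_2$, so that $\lambda=ab/\theta$. The parameter $\omega=(a,b,\theta)$ ranges over a compact set $K\subset\{0<\theta<\min(a,b)\}$ with nonempty interior. The letters $c,C$ denote positive constants which may depend on $K$, but \emph{never on $n$ or $Q$}. The notation $A\asymp B$ means $cB\leq A\leq CB$.

We define the effective number of items by
$$M=\int \ell\,dQ,\qquad \ell=\min(L,n).$$
Since $L\ell\geq L-\frac14$, we have $\frac34\leq M\leq n$. We will often use
\begin{equation}\label{basic}
\iint\ell^2\,dQ_1dQ_2\leq M,\qquad \int\ell^2\,dQ\leq nM,\qquad \iint(L-\ell)\,dQ_1dQ_2\leq Q(L>n)\leq\frac Mn.
\end{equation}
Three examples show the meaning of $M$.
\begin{itemize}
\item \emph{Counts.} The material consists of $m$ equal items, and the record is the number of the item. This is the model of \cite{gadrich}. Here $L=m1_{\{x=y\}}$ and $M=\min(m,n)$.
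\item \emph{Two cameras.} Defects are uniform on the $d$-dimensional unit torus. Each camera adds to the position an independent error, equal to $r\leq1$ times a vector with a fixed bounded density on the unit ball. Then $L\leq Cr^{-d}$, and $L$ vanishes outside a set of measure $Cr^d$. Hence $M\asymp\min(r^{-d},n)$, with constants which here depend on that density.
\item \emph{Fixed $Q$.} As $n\to\infty$, $M$ increases to $\int L\,dQ$, which is one plus the $\chi^2$-information.
\end{itemize}

The detected defects form an unobserved Poisson process $\Pi$ with three independent parts: single records $x$, single records $y$, and pairs $(x,y)$. Its intensity $\mu$ has the corresponding parts
$$n(a-\theta)Q_1,\qquad n(b-\theta)Q_2,\qquad n\theta Q.$$
We use three standard tools (Last and Penrose \cite{last}, Chapters 4, 12 and 18). The first two are the Mecke formula and the Poincar\'e inequality,
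$$E\sum_{z\in\Pi}F(z,\Pi)=\int EF(z,\Pi+z)\,d\mu,\qquad \Var F\leq\int E|F(\Pi+z)-F(\Pi)|^2\,d\mu.$$
The third is the multiple Wiener--It\^o integrals $\mathcal I_j(k)$, $j\geq1$. They are centered and are orthogonal for different $j$. They satisfy $E\,\mathcal I_j(k)^2\leq j!\int k^2d\mu^j$, with equality for symmetric $k$. For bounded $\varphi$ and $f=\prod_{z\in\Pi}(1+\varphi(z))$,
\begin{equation}\label{chaos}
E[\mathcal I_j(k)f]=Ef\cdot\int k\,\varphi^{\otimes j}\,d\mu^j.
\end{equation}

\section{Moment-type estimators}
\label{moment}

\subsection{The estimator and its variance}

By the Mecke formula, for any bounded $k$,
\begin{equation}\label{pairs}
E\sum_{x\in\xi_1}\sum_{y\in\xi_2}k(x,y)=n^2ab\iint k\,dQ_1dQ_2+n\theta\int k\,dQ.
\end{equation}
To remove the first term we center $\ell$ in each variable:
$$\ell^\circ=\ell-\int\ell\,dQ_1-\int\ell\,dQ_2+\iint\ell\,dQ_1dQ_2.$$
Each of these three integrals lies in $[0,1]$, and $M^\circ=\int\ell^\circ dQ$ lies in $[M-1,M]$. This leads to
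$$\hat a=\frac{R_1}{n},\qquad\hat b=\frac{R_2}{n},\qquad\hat\theta=\frac1{nM^\circ}\sum_{x\in\xi_1}\sum_{y\in\xi_2}\ell^\circ(x,y).$$
For counts, $n\hat\theta/m$ is the sample covariance used in \cite{gadrich}. Let $\hat\lambda$ be the value of $ab/\theta$ at a point of $K$ nearest to $(\hat a,\hat b,\hat\theta)$.

\begin{theorem}\label{upper}
If $M\geq2$ and $\omega\in K$, then $\hat\theta$ is unbiased, $\Var\hat\theta\leq C/M$, and $E(\hat\lambda-\lambda)^2\leq C/M$.
\end{theorem}

\begin{proof}
Unbiasedness follows from (\ref{pairs}). Since $\ell^\circ$ is centered in each variable, the terms in which $x$ and $y$ come from different defects add up to a double Wiener--It\^o integral. The remaining terms form a sum over the pairs of $\Pi$. By (\ref{basic}), the variance of the whole sum is at most
$$2n^2ab\iint(\ell^\circ)^2dQ_1dQ_2+n\theta\int(\ell^\circ)^2dQ\leq2n^2abM+n\theta(2nM+8)\leq Cn^2M.$$
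As $M^\circ\geq M/2$, we get $\Var\hat\theta\leq C/M$. The variances of $\hat a,\hat b$ are at most $C/n\leq C/M$. Passing to a nearest point of $K$ at most doubles the error, and $ab/\theta$ is Lipschitz on $K$.
\end{proof}

\subsection{An estimator which does not use $Q$}

If the two inspectors make recording errors of the same kind, accidental agreements between the lists can be estimated from the agreements within each list.

In this subsection only, let $N$ be fixed. Let the two potential records $x_j,y_j$ of defect $j$ be independent draws from an arbitrary unknown distribution $F_j$, with detection as before. Suppose we know a symmetric relation $\sim$ such that $x_j\sim y_j$ almost surely. Let $H_{12}$ count the related pairs in $\xi_1\times\xi_2$, and let $H_{ii}$ count the related ordered pairs of distinct entries of $\xi_i$. Define $\tilde N$ by
$$\frac1{\tilde N}=\frac{H_{12}}{R_1R_2}-\frac{H_{11}}{2R_1^2}-\frac{H_{22}}{2R_2^2}.$$
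Up to sign and normalization, this is the two-sample statistic of Gretton et al.\ \cite{gretton}.

\begin{theorem}\label{free}
In this setting let $\kappa=N^{-2}\sum_{j\neq k}P(x_j\sim x_k)$. For fixed $p_1,p_2>0$, as $N\to\infty$, uniformly in the distributions $F_j$,
$$N/\tilde N=1+O_P\big(\sqrt{\kappa+1/N}\big).$$
\end{theorem}

\begin{proof}
Put $A_{ik}=H_{ik}/(N^2p_ip_k)$ and $t_i=Np_i/R_i=1+O_P(N^{-1/2})$. Then
\begin{equation}\label{split}
1/\tilde N=t_1t_2\big(A_{12}-\tfrac12A_{11}-\tfrac12A_{22}\big)-\tfrac12(t_1-t_2)(t_1A_{11}-t_2A_{22}).
\end{equation}
Let $\epsilon_j$ be the signed measure with mass $1/p_1$ at $x_j$ if inspector $1$ detects defect $j$, and mass $-1/p_2$ at $y_j$ if inspector $2$ does. These measures are independent with mean zero. If $Y$ is the number of joint detections, then
$$A_{12}-\tfrac12A_{11}-\tfrac12A_{22}=\frac{Y}{N^2p_1p_2}-\frac1{N^2}\sum_{j<k}\iint1_{\{x\sim y\}}\,d\epsilon_j\,d\epsilon_k.$$
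The first term is $(1+O_P(N^{-1/2}))/N$. The summands are centered and uncorrelated, with second moments at most $CP(x_j\sim x_k)$, so the second term is $O_P(\sqrt\kappa/N)$.

Next, $EA_{ii}=\kappa$. Each pair of defects meets at most $2N$ pairs, so $\Var A_{ii}\leq C\kappa/N$. Hence $t_1A_{11}-t_2A_{22}=O_P(\sqrt{\kappa/N})$, and the last term of (\ref{split}) is $O_P(\sqrt\kappa/N)$.
\end{proof}

For two cameras with the same error density, let $x\sim y$ mean that the distance is at most $2r$, and condition on $N$ and the true positions. Since $E\kappa\leq Cr^d$, the estimator $\tilde N/n$ has error $O_P(M^{-1/2})$ as $M\to\infty$, and it uses only the bound $r$.

\section{Maximum likelihood estimation}
\label{ml}

\subsection{Derivation of the likelihood}

Regard the entries of the two lists as the vertices of a bipartite graph $G$, with edge weights $w_{xy}=L(x,y)/n$. There are $R_1!R_2!/\big(k!(R_1-k)!(R_2-k)!\big)$ matchings with $k$ edges. Multiplying the probabilities of the three parts of $\Pi$ and ordering the lists at random, we find that the likelihood is proportional to
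\begin{equation}\label{lik}
e^{-n(a+b-\theta)}\sum_\sigma(a-\theta)^{R_1-|\sigma|}(b-\theta)^{R_2-|\sigma|}\theta^{|\sigma|}\prod_{xy\in\sigma}w_{xy}.
\end{equation}
The sum is over all matchings $\sigma$ of $G$, including the empty one (compare \cite{green}). The conditional probability that $\sigma$ is the true matching is proportional to its term.

Define $s,\alpha,\beta>0$ by
$$s^2=\frac{(a-\theta)(b-\theta)}{\theta}=\lambda(1-p_1)(1-p_2),\qquad\alpha=\frac{a-\theta}s,\qquad\beta=\frac{b-\theta}s.$$
Thus $s^2$ is the rate of undetected defects, and
\begin{equation}\label{param}
\theta=\alpha\beta,\qquad a=\alpha(s+\beta),\qquad b=\beta(s+\alpha),\qquad\lambda=(s+\alpha)(s+\beta).
\end{equation}
Since $\partial s/\partial\theta<0$, we may use $(a,b,s)\in(0,\infty)^3$ as coordinates, and $\alpha,\beta,\theta$ are analytic functions of them. The log-likelihood becomes
\begin{equation}\label{LL}
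LL(a,b,s)=R_1\ln\alpha+R_2\ln\beta-n(s\alpha+s\beta+\alpha\beta)+\ln Z(s),
\end{equation}
where
$$Z(s)=\sum_\sigma s^{R_1+R_2-2|\sigma|}\prod_{xy\in\sigma}w_{xy}.$$
For fixed $s$ this is an exponential family with natural parameter $(\ln\alpha,\ln\beta)$. Its sufficient statistic $(R_1,R_2)$ has mean $n(a,b)$ and covariance $n\Sigma$, where $\Sigma=\left(\begin{smallmatrix}a&\theta\\ \theta&b\end{smallmatrix}\right)$. The maximum over $(a,b)$ is therefore at $(\hat a,\hat b)$, provided neither list is empty.

Fix a compact interval $\cS\subset(0,\infty)$ whose interior contains the values of $s$ on $K$. Constants may now depend on $\cS$ too. The maximum likelihood estimator over $s\in\cS$ is
$$\lambda^*=\lambda(\hat a,\hat b,s^*),\quad\text{where $s^*$ maximizes }\hat\Lambda(t)=LL(\hat a,\hat b,t)\text{ over }t\in\cS.$$
Any maximizer may be chosen. To analyze it we first study $Z$.

\subsection{Three lemmas on matchings}

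This subsection is deterministic. Let $G$ be a finite graph with weights $w_{ij}=w_{ji}\geq0$, $w_{ii}=0$, and attach a complex number $s_i$ to each vertex. Put
$$Z_G=\sum_\sigma\prod_{ij\in\sigma}w_{ij}\prod_{i\text{ unmatched}}s_i,\qquad g_i=\frac{Z_{G-i}}{Z_G},\qquad\gamma_{ij}=\frac{\partial g_i}{\partial s_j}.$$
Let $g_j^{(i)}$ be the ratio $g_j$ computed in $G-i$. The recursion and the nonvanishing of $Z_G$ in the next lemma are due to Heilmann and Lieb \cite{heilmann}. The bound on $\gamma_{ij}$ is an analogue of the Ward identity for resolvents.

\begin{lemma}\label{HL}
If $\re s_i\geq\eta>0$ for all $i$, then $Z_G\neq0$, $\re g_i>0$, $|g_i|\leq1/\eta$, and $\sum_j|\gamma_{ij}|\leq\re g_i/\eta$. Moreover
\begin{equation}\label{rec}
\frac1{g_i}=s_i+\sum_jw_{ij}g_j^{(i)}=s_i+\sum_jw_{ij}g_j+\sum_jw_{ij}\frac{\gamma_{ij}}{g_i},
\end{equation}
and the last sum has modulus at most $\max_jw_{ij}/\eta$.
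\end{lemma}

\begin{proof}
We use induction on the number of vertices. The identity $Z_G=s_iZ_{G-i}+\sum_jw_{ij}Z_{G-i-j}$ shows that $\re(Z_G/Z_{G-i})\geq\eta$. This gives the first three claims and the first equality in (\ref{rec}). Differentiating that equality and using the induction hypothesis,
$$\sum_j|\gamma_{ij}|\leq|g_i|^2\Big(1+\frac1\eta\sum_jw_{ij}\re g_j^{(i)}\Big)\leq\frac{|g_i|^2}{\eta}\re\frac1{g_i}=\frac{\re g_i}\eta.$$
Finally, $\partial Z_G/\partial s_j=Z_{G-j}$ gives $\gamma_{ij}=g_i(g_j^{(i)}-g_j)$ for $j\neq i$, which proves the rest.
\end{proof}

Without its last sum, (\ref{rec}) is the quadratic vector equation of random matrix theory. The next lemma is a stability estimate of the kind used there (Ajanki et al.\ \cite{ajanki}). Write $h_i(g)=1/g_i-\sum_jw_{ij}g_j$.

\begin{lemma}\label{stable}
Let $g,f$ be any vectors whose entries have positive real parts, and suppose $\re h_i(g)\geq\eta$ and $\re h_i(f)\geq\eta$ for all $i$. Then
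$$\sum_i|g_i-f_i|^2\leq\eta^{-4}\sum_i|h_i(g)-h_i(f)|^2.$$
\end{lemma}

\begin{proof}
Let $D_i=|g_i-f_i|$ and $\phi_i=(\re g_i\re f_i)^{1/2}\leq1/\eta$. By the Cauchy--Schwarz inequality,
$$\eta+\sum_jw_{ij}\phi_j\leq\Big(\re\frac1{g_i}\,\re\frac1{f_i}\Big)^{1/2}=\frac{\phi_i}{|g_if_i|}.$$
Using $2D_iD_j\leq D_i^2\phi_j/\phi_i+D_j^2\phi_i/\phi_j$, we obtain
$$\sum_{i,j}w_{ij}D_iD_j\leq\sum_iD_i^2\Big(\frac1{|g_if_i|}-\eta^2\Big).$$
On the other hand, $D_i/|g_if_i|\leq\sum_jw_{ij}D_j+|h_i(g)-h_i(f)|$. Multiplying by $D_i$ and summing gives $\eta^2\sum D_i^2\leq\sum D_i|h_i(g)-h_i(f)|$, and the claim follows.
\end{proof}

Now let $G$ be bipartite with sides $\xi_1,\xi_2$, and let every $s_i$ equal a complex number $t$. Suppose that $a,b>0$ and complex $u,v$ satisfy, for some $\eta\in(0,1)$,
\begin{equation}\label{mf}
\begin{gathered}
1/u=t+bv,\qquad 1/v=t+au,\qquad\re u>0,\qquad\re v>0,\\
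\re t\geq3\eta,\qquad a,b,|t|\leq1/\eta,\qquad|1-abu^2v^2|\geq\eta.
\end{gathered}
\end{equation}
Then $|u|,|v|$ are bounded above and below in terms of $\eta$. Let $(u_i,v_i,\delta_i)$ be $(u,v,b)$ for $i\in\xi_1$ and $(v,u,a)$ for $i\in\xi_2$, so that $1/u_i=t+\delta_iv_i$. Define
$$\tw_{ij}=\min(w_{ij},1),\qquad d_i=\sum_j\tw_{ij},\qquad\cE=\sum_i(d_i-\delta_i)^2+\sum_{i,j}\tw_{ij}^2.$$
Thus $\cE$ measures how far $G$ is from a graph with small weights and constant degrees on each side. The essential feature of the next lemma is that the number of vertices does not appear in its bounds.

\begin{lemma}\label{key}
Under (\ref{mf}), with $C$ depending only on $\eta$,
\begin{equation}\label{square}
\sum_i|g_i-u_i|^2+\sum_{i\neq j}|\gamma_{ij}|^2\leq C\cE.
\end{equation}
Moreover, there are numbers $\tau_1,\tau_2$, bounded by $C$ and not depending on $G$, such that
\begin{equation}\label{linear}
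\Big|\sum_i(g_i-u_i)-\tau_1\sum_{i\in\xi_1}(d_i-b)-\tau_2\sum_{i\in\xi_2}(d_i-a)\Big|\leq C\cE.
\end{equation}
\end{lemma}

\begin{proof}
To bound both sums in (\ref{square}) at once we perturb the vertex weights. Let $s_i=t+\eta\zeta_i$, where the $\zeta_i$ are independent and uniform on the unit circle. Let $g_i^\zeta$ be the corresponding ratios, and put $f_i=1/(s_i+\delta_iv_i)$. The $f_i$ are independent, are bounded by $1/\eta$, and have positive real parts. By the mean value property, $E_\zeta f_i=u_i$. Hence the quantities
$$e_i=\Big|\sum_j\tw_{ij}f_j-\delta_iv_i\Big|+|d_i-\delta_i|+\max_j\tw_{ij},\qquad e=\sum_ie_i^2$$
satisfy $E_\zeta e\leq C\cE$.

Let $B=\{i:e_i>\eta^2\}$. Then $|B|+\sum_{i\in B}d_i\leq Ce$. For $i\notin B$ we have $w_{ij}=\tw_{ij}$ for all $j$, and $d_i\leq C$. So the numbers $q_i=\sum_{j\in B}w_{ij}$ satisfy
$$\sum_{i\notin B}q_i^2\leq C\sum_{i\notin B}q_i\leq C\sum_{j\in B}d_j\leq Ce.$$
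We apply Lemma \ref{stable} on the graph $G-B$ to the restrictions of $g^\zeta$ and $f$. On that graph, by (\ref{rec}) and the definition of $e_i$,
$$\Big|h_i(g^\zeta)-s_i-\sum_{j\in B}w_{ij}g_j^\zeta\Big|\leq\frac{e_i}\eta,\qquad\Big|h_i(f)-s_i-\sum_{j\in B}w_{ij}f_j\Big|\leq e_i.$$
Both errors are at most $\eta$, the sums over $B$ have nonnegative real parts, and $\re s_i\geq2\eta$. So Lemma \ref{stable} applies, with $|h_i(g^\zeta)-h_i(f)|\leq C(q_i+e_i)$. Each vertex of $B$ satisfies $|g_i^\zeta-f_i|\leq C$. Therefore
$$E_\zeta\sum_i|g_i^\zeta-f_i|^2\leq CE_\zeta e\leq C\cE.$$
The function $g_i^\zeta-f_i$ is analytic on the closed unit polydisc. Its constant Taylor coefficient is $g_i-u_i$, and the coefficient of $\zeta_j$ for $j\neq i$ is $\eta\gamma_{ij}$. Bessel's inequality gives (\ref{square}).

We return to $s_i=t$ and claim that
\begin{equation}\label{resid}
\sum_i\Big|1-tg_i-g_i\sum_j\tw_{ij}g_j\Big|\leq C\cE.
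\end{equation}
If all the weights at $i$ are at most $1$, the summand equals $|\sum_j\tw_{ij}\gamma_{ij}|$ by (\ref{rec}). These terms total at most $C\cE$, by Cauchy--Schwarz and (\ref{square}). There are at most $\cE$ other vertices, and each contributes at most $C(1+(d_i-\delta_i)^2)$. This proves (\ref{resid}).

Write $\Delta_i=g_i-u_i$ and $X_k=\sum_{i\in\xi_k}\Delta_i$. Since $|\Delta_i|\leq C$, (\ref{square}) gives
$$\sum_i|d_i-\delta_i||\Delta_i|\leq C\cE,\qquad\sum_{i,j}\tw_{ij}|\Delta_i\Delta_j|\leq\sum_id_i|\Delta_i|^2\leq C\cE.$$
Consequently
$$\sum_{i\in\xi_1}\sum_{j\in\xi_2}\tw_{ij}g_ig_j=uv\sum_{i\in\xi_1}d_i+bvX_1+auX_2+O(\cE).$$
Sum the expressions inside the absolute values in (\ref{resid}) over $\xi_1$, and use $1-tu=buv$. Doing the same for $\xi_2$, we get
\begin{align*}
X_1/u+auX_2&=-uv\sum_{i\in\xi_1}(d_i-b)+O(\cE),\\
bvX_1+X_2/v&=-uv\sum_{i\in\xi_2}(d_i-a)+O(\cE).
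\end{align*}
The determinant $(1-abu^2v^2)/(uv)$ is bounded away from zero. Solving for $X_1+X_2$ gives (\ref{linear}).
\end{proof}

\subsection{Concentration of the likelihood and the optimal precision}

We return to the random graph $G$. Let $\Lambda(t)=LL(a,b,t)$, where $a,b$ are the true values.

\begin{theorem}\label{conc}
For every $n$, $Q$ and $\omega\in K$, and for $j=1,2,3$,
$$\sup_{t\in\cS}|E\Lambda^{(j)}(t)|\leq CM,\qquad E\sup_{t\in\cS}|\Lambda^{(j)}(t)-E\Lambda^{(j)}(t)|^2\leq CM.$$
\end{theorem}

\begin{proof}
Put $u(t)=\alpha(a,b,t)/a$ and $v(t)=\beta(a,b,t)/b$. By (\ref{param}) they solve the equations in (\ref{mf}). For $t>0$ they are positive, and $abu^2v^2=\theta(a,b,t)^2/(ab)<1$. By compactness they extend analytically to a fixed complex neighborhood $U$ of $\cS$, on which (\ref{mf}) holds with a fixed $\eta$. From (\ref{LL}), (\ref{param}) and $Z'/Z=\sum_ig_i$,
\begin{equation}\label{score}
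\Lambda'(t)=\sum_i(g_i-u_i)+\Big(u+\frac{u'}u\Big)(R_1-na)+\Big(v+\frac{v'}v\Big)(R_2-nb).
\end{equation}
This is analytic on $U$. By Cauchy's integral formula, it suffices to prove $|E\Lambda'(t)|\leq CM$ and $\Var\Lambda'(t)\leq CM$ on a smaller complex neighborhood of $\cS$.

\emph{The mean.} By (\ref{basic}) and (\ref{pairs}),
\begin{equation}\label{means}
E\sum_{i,j}\tw_{ij}^2\leq CM,\qquad E\sum_{i\in\xi_1}(d_i-b)=\theta M-nab\iint(L-\ell)\,dQ_1dQ_2=O(M).
\end{equation}
For fixed $x$, the sum $d(x)=\sum_{y\in\xi_2}\ell(x,y)/n$ has variance $(b/n)\int\ell^2dQ_2$ and mean $b-b\int(L-\ell)\,dQ_2$. The last integral lies in $[0,1]$, so (\ref{basic}) gives $\int E(d(x)-b)^2dQ_1\leq CM/n$. By the Mecke formula,
$$E\sum_{i\in\xi_1}(d_i-b)^2\leq2na\int E(d(x)-b)^2dQ_1+\frac{2\theta}n\int\ell^2dQ\leq CM.$$
The same bounds hold for $\xi_2$. Hence $E\cE\leq CM$, and (\ref{linear}), (\ref{score}) and (\ref{means}) give $|E\Lambda'(t)|\leq CM$.

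\emph{The variance.} By (\ref{LL}), deleting vertex $i$ from $G$ adds to $\Lambda'(t)$ the quantity
$$D_i(G)=\frac{g_i'(t)}{g_i(t)}-\frac{u_i'(t)}{u_i(t)}.$$
Take a closed disc in $U$ with center $t$ and fixed radius, and let $A_i^2$ be the average of $|g_i-u_i|^2$ over its boundary. We claim that $|D_i|\leq CA_i$. Cauchy's formula gives $|g_i-u_i|\leq A_i$ and $|g_i'-u_i'|\leq CA_i$ at $t$, which proves the claim if $A_i\leq|u_i(t)|/2$. Otherwise it is enough that $D_i$ be bounded. This holds because $g_i$ maps the right half-plane into itself, so that $|g_i'|\leq\re g_i/\re t$ by the Schwarz--Pick lemma. Averaging (\ref{square}) over the circle, we conclude that
\begin{equation}\label{cost}
E\sum_i|D_i(G)|^2\leq CM.
\end{equation}

Now apply the Poincar\'e inequality. By the Mecke formula, single records contribute at most the left side of (\ref{cost}). Adding a pair changes $\Lambda'$ by $-D_x(G+x+y)-D_y(G+y)$, and the Mecke formula gives
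\begin{align*}
n\theta\int E|D_x(G+x+y)|^2\,dQ&=E\sum_{x\in\xi_1\text{ paired}}|D_x(G)|^2,\\
n\theta\int E|D_y(G+y)|^2\,dQ_2&=\frac\theta{b-\theta}\,E\sum_{y\in\xi_2\text{ single}}|D_y(G)|^2.
\end{align*}
Both are at most $CM$, by (\ref{cost}).
\end{proof}

Derivatives of $LL$ are locally bounded by $C(n+R_1+R_2)$, so we may differentiate under expectations. With $a,b$ held fixed, the Fisher informations for $s$ and for $\theta$ are
$$J=\Var\Lambda'(s)=-E\Lambda''(s),\qquad I=J\,(\partial s/\partial\theta)^2.$$

\begin{theorem}\label{minimax}
For $\omega\in K$ we have $I\leq CM$, and $I\geq cM$ if $M\geq2$. For every $n$ and $Q$,
$$\frac cM\leq\inf_{\tilde\lambda}\sup_{\omega\in K}E(\tilde\lambda-\lambda)^2\leq\frac CM,$$
where the infimum is over all estimators. Along a sequence of models, an estimator of $\lambda$ consistent at every point of $K$ exists if and only if $M\to\infty$.
\end{theorem}

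\begin{proof}
Theorem \ref{conc} gives $I\leq CM$. The Cram\'er--Rao inequality and Theorem \ref{upper} give $I\geq1/\Var\hat\theta\geq cM$ for $M\geq2$. The upper bound on the risk is Theorem \ref{upper} if $M\geq2$, and is attained by a constant estimator otherwise.

For the lower bound take a segment in $K$ with $a,b$ fixed. The densities $P_\theta$ of the data satisfy
$$\int\big(\sqrt{P_\theta}-\sqrt{P_{\theta'}}\big)^2\leq\tfrac14(\theta-\theta')^2\sup I\leq CM(\theta-\theta')^2.$$
So the total variation distance is at most $\frac12$ whenever $|\theta-\theta'|\leq c/\sqrt M$. At one of these two points, any estimator then has error at least $|\lambda-\lambda'|/2$ with probability at least $\frac14$. Since $M\geq\frac34$, for small $c$ the segment contains two points at distance $c/\sqrt M$, which gives the lower bound. If $M$ is bounded along a subsequence, two fixed points serve along that subsequence, and consistency fails.
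\end{proof}

\subsection{Asymptotic normality and efficiency}

We now show that maximum likelihood attains the best constant as well. Define
\begin{equation}\label{V}
V=\frac{\lambda^2}{\theta^2I}+\frac{\lambda(p_1+p_2-2p_1p_2)}{n(1-p_1p_2)}.
\end{equation}
By Theorem \ref{minimax}, $V\asymp1/M$ for $M\geq2$. For $h=(h',h_3)\in\mathbb R^2\times\mathbb R$, let $\omega_h$ be the parameter with coordinates $(a,b)+\Sigma^{1/2}h'/\sqrt n$ and $s+h_3/\sqrt J$.

\begin{theorem}\label{efficient}
Consider any sequence of models with $M\to\infty$, and any sequence of true parameters in $K$.
\begin{itemize}
\item[(i)] The models are locally asymptotically normal: for bounded $h$,
\begin{equation}\label{LAN}
LL(\omega_h)-LL(\omega)=h\cdot W-\tfrac12|h|^2+o_P(1),
\end{equation}
where $W$ converges in distribution to a standard normal vector in $\mathbb R^3$.
\item[(ii)] $(\lambda^*-\lambda)/\sqrt V$ converges in distribution to $N(0,1)$. This remains true if, in $V$, the parameters are replaced by their maximum likelihood estimates and $J$ by $-\hat\Lambda''(s^*)$.
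\item[(iii)] Every sequence of estimators $\tilde\lambda$ satisfies
$$\lim_{H\to\infty}\liminf\ \sup_{|h|\leq H}\frac{E_{\omega_h}(\tilde\lambda-\lambda(\omega_h))^2}{V}\geq1.$$
\end{itemize}
\end{theorem}

\begin{proof}
Note that $n\geq M\to\infty$ and $J\asymp M$.

\emph{Step 1: local asymptotic normality.} By Theorem \ref{conc},
\begin{equation}\label{second}
\Lambda''(s)=-J+O_P(\sqrt M),\qquad\sup_{\cS}|\Lambda'''|=O_P(M).
\end{equation}
Pass from $\omega$ to $\omega_h$ by changing first $s$ and then $(a,b)$. For the first change use Taylor's formula and (\ref{second}). In the second, $\ln Z$ cancels from (\ref{LL}), leaving the usual expansion of a smooth exponential family. This gives (\ref{LAN}) with
$$W=\Big(\sqrt n\,\Sigma^{-1/2}(\hat a-a,\hat b-b),\ \Lambda'(s)/\sqrt J\Big).$$
The coordinates of $W$ have mean $0$ and variance $1$, so $W$ is tight.

Normality follows from the expansion itself, by an argument going back to Le Cam (see also Sweeting \cite{sweeting}). The expansion holds along any parameter sequence in any compact set. Applying it at $\omega_h$ shows that $LL(\omega)-LL(\omega_h)$ is tight under $\omega_h$, so the laws at $\omega_h$ are contiguous to those at $\omega$. By Le Cam's first lemma (van der Vaart \cite{vaart}, Lemma 6.4), every subsequential limit $W_\infty$ of $W$ satisfies $E\exp(h\cdot W_\infty-\frac12|h|^2)=1$ for all $h$. Hence $W_\infty$ is standard normal, which proves (i).

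Since $EW_3^2=1$ equals the second moment of the limit, $W_3^2=\Lambda'(s)^2/J$ is uniformly integrable. This too holds along any parameter sequence in any compact set.

\emph{Step 2: the effect of estimating $a,b$.} By (\ref{LL}), $\hat\Lambda(t)-\Lambda(t)$ is $n$ times a fixed smooth function of $(\hat a,\hat b,a,b,t)$. It is the Kullback--Leibler divergence within the exponential family at $t$, so for every $t$ it vanishes to second order at $(\hat a,\hat b)=(a,b)$. The same is then true of its derivatives in $t$, and so
\begin{equation}\label{profile}
\sup_{\cS}|\hat\Lambda^{(j)}-\Lambda^{(j)}|=O_P(1),\qquad j=0,1,2.
\end{equation}

\emph{Step 3: consistency.} Fix a small $\varepsilon>0$, and let $\cS'$ be either of the two intervals forming $\{t\in\cS:|t-s|\geq\varepsilon\}$. Write $P_t,E_t$ for the law with parameters $(a,b,t)$. By Theorem \ref{upper}, for small fixed $\varepsilon'>0$ the event $A=\{|\hat\theta-\theta|\leq\varepsilon'\}$ satisfies
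$$P_s(A)\to1,\qquad\sup_{t\in\cS'}P_t(A)=O(1/M).$$
The uniform integrability in Step 1 then gives $\sup_{t\in\cS'}E_t[1_A\Lambda'(t)^2]=o(M)$. We bound the supremum of the likelihood ratio by its value at a point $t_0\in\cS'$ plus its total variation:
\begin{align*}
E_s\Big[1_A\sup_{t\in\cS'}e^{\Lambda(t)-\Lambda(s)}\Big]&\leq P_{t_0}(A)+\int_{\cS'}E_t\big[1_A|\Lambda'(t)|\big]\,dt\\
&\leq P_{t_0}(A)+\int_{\cS'}\sqrt{P_t(A)\,E_t[1_A\Lambda'(t)^2]}\,dt\longrightarrow0.
\end{align*}
Thus $\sup_{\cS'}\Lambda-\Lambda(s)\to-\infty$ in probability. By (\ref{profile}) the same holds for $\hat\Lambda$, so $s^*-s\to0$ in probability.

\emph{Step 4: the limiting distribution.} With probability tending to $1$, $s^*$ is interior to $\cS$, so $\hat\Lambda'(s^*)=0$. By (\ref{second}) and (\ref{profile}), $\hat\Lambda''=-J(1+o_P(1))$ uniformly between $s$ and $s^*$. Therefore $\sqrt J(s^*-s)=W_3+o_P(1)$, and $-\hat\Lambda''(s^*)/J\to1$ in probability.

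By the delta method, $\lambda^*-\lambda=\Gamma\cdot W+o_P(M^{-1/2})$, where $\Gamma$ is the gradient of $h\mapsto\lambda(\omega_h)$ at $0$. Since $\lambda=ab/\theta$, we have $\Gamma_3^2=\lambda^2/(\theta^2I)$. By (\ref{param}), the gradient of $\lambda$ with respect to $(\ln\alpha,\ln\beta)$ at fixed $s$ is $(a,b)$. Hence
$$\Gamma_1^2+\Gamma_2^2=\frac1n(a,b)\Sigma^{-1}(a,b)^T=\frac{ab(a+b-2\theta)}{n(ab-\theta^2)},$$
which is the second term of (\ref{V}). So $|\Gamma|^2=V$, and (ii) follows.

Finally, $(\lambda(\omega_h)-\lambda)/\sqrt V=h\cdot\Gamma/|\Gamma|+o(1)$. Along subsequences on which $\Gamma/|\Gamma|$ converges, (iii) follows from (i) and the H\'ajek--Le Cam local asymptotic minimax theorem (\cite{vaart}, Chapter 8).
\end{proof}

In particular, the usual confidence interval based on the curvature of the profile likelihood has the correct asymptotic coverage whenever $\lambda$ can be estimated consistently.

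\subsection{The information in closed form}

When all the weights $L/n$ are small, the constant in (\ref{V}) can be computed. Let $1=\rho_0\geq\rho_1\geq\cdots$ be the singular values of the integral operator with kernel $L$ from $L^2(Q_2)$ to $L^2(Q_1)$.

\begin{theorem}\label{spectral}
If $L\leq\varepsilon n$ with $\varepsilon\leq1$, then $M=\sum_k\rho_k^2$ and, uniformly for $\omega\in K$,
$$\theta^2I=\sum_{k\geq0}\frac{p_1p_2\rho_k^2\,(1+p_1p_2\rho_k^2)}{(1-p_1p_2\rho_k^2)^2}+O(\varepsilon M).$$
\end{theorem}

\begin{proof}
Here $\ell=L$, so $M=\iint L^2dQ_1dQ_2=\sum\rho_k^2$. We will approximate the score $S$ for $\theta$ by a quadratic statistic.

Let $\nu=aQ_1+bQ_2$ on the disjoint union of the record spaces. Let $A$ be the symmetric kernel equal to $L/(ab)$ between the two spaces and to $0$ within each. On $L^2(\nu)$, the nonzero eigenvalues of $\theta A$ are the nonzero numbers $\pm\rho_k\sqrt{p_1p_2}$. Also $\int A(z,\cdot)^2d\nu\leq C\varepsilon n$. By the Neumann series, the operators
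$$A_1=A(1+\theta A)^{-1},\qquad B=A(1+\theta A)^{-2}$$
have bounded kernels, with squared $L^2$ norms at most $CM$. Put $I_0=\frac12\tr A_1^2$. The sum in the theorem equals $\theta^2I_0$. With sums running over all records, define
$$T=\frac1{2n}\sum_{i\neq j}B(i,j)-\sum_i\int B(i,\cdot)\,d\nu.$$

Up to a constant, $T$ is a double Wiener--It\^o integral of $\Pi$ plus the sum of $B(x,y)/n$ over the true pairs. The first part has variance $\frac12\tr[(B(1+\theta A))^2]=I_0$, and the second has variance $(\theta/n)\int B^2dQ\leq C\varepsilon M$. Differentiating $ET$ in $\theta$ with $B$ held fixed gives $\frac12\tr(AB)=I_0$. Thus
\begin{equation}\label{TS}
\Var T=I_0+O(\varepsilon M),\qquad\Cov(T,S)=I_0.
\end{equation}

Let $f=\prod_i(1+\varphi(i))$, with $-1<\varphi\leq0$. By the monotone class theorem, these functions span a dense subspace of the square-integrable functions of the unordered lists. We have $\ln Ef=n\int\varphi\,d\nu+\frac{n\theta}2\langle\varphi,A\varphi\rangle$, and so $E[Sf]=\frac n2\langle\varphi,A\varphi\rangle Ef$.

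Under the measure weighted by $f/Ef$, the process $\Pi$ is again Poisson, with its intensity multiplied by one factor $1+\varphi$ per record. The records then have intensity $n(1+\psi)\nu$, where $\psi=(1+\theta A)\varphi+\theta\varphi\cdot A\varphi$. Ordered pairs of distinct records have intensity
$$n^2(1+\psi(z))(1+\psi(z'))+n\theta A(z,z')(1+\varphi(z))(1+\varphi(z'))$$
relative to $\nu\otimes\nu$. Computing the mean of $T$ from these, and using $(1+\theta A)B(1+\theta A)=A$, we get
$$\frac{\Cov(T-S,f)}{Ef}=\sum_{j=1}^4\int k_j\,\varphi^{\otimes j}\,d\nu^j,$$
where
\begin{align*}
k_1&=\theta\int A(z_1,z)B(z_1,z)\,d\nu(z),& k_2&=\tfrac12\theta A(z_1,z_2)B(z_1,z_2),\\
k_3&=n\theta A_1(z_1,z_2)A(z_1,z_3),& k_4&=\tfrac12n\theta^2B(z_1,z_2)A(z_1,z_3)A(z_2,z_4).
\end{align*}
The bounds on $A,A_1,B$ give $n^{-j}\int k_j^2\,d\nu^j\leq C\varepsilon M$ for each $j$.

The single records form a Poisson process with intensity $n\nu_0$, where $c\nu\leq\nu_0\leq\nu$. Let $U_j$ be the $j$-fold Wiener--It\^o integral of $n^{-j}k_j(d\nu/d\nu_0)^{\otimes j}$ with respect to this process. Then $EU_j^2\leq C\varepsilon M$. By (\ref{chaos}) and the independence of singles and pairs, $E[f\sum_jU_j]=\Cov(T-S,f)$ for every $f$. So $T-ET-S$ is the conditional expectation of $\sum_jU_j$ given the lists, and $\Var(T-S)\leq C\varepsilon M$. With (\ref{TS}),
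$$I=\Var(T-S)+2\Cov(T,S)-\Var T=I_0+O(\varepsilon M).\qedhere$$
\end{proof}

For counts on $m\leq n$ items there are $m$ singular values equal to $1$, and $\varepsilon=m/n$. As the number of defects per item grows, (\ref{V}) gives
$$\frac{mV}{\lambda^2}\to\frac{(1-p_1p_2)^2}{p_1p_2(1+p_1p_2)}.$$
By Theorem 2 of \cite{gadrich}, the corresponding limit for the moment estimator is $(1+p_1p_2)/(p_1p_2)$. The ratio of the asymptotic standard deviations therefore tends to $(1-p_1p_2)/(1+p_1p_2)$. For $p_1p_2=0.28$ this is $0.5625$, which accounts for the values $0.5605$ and $0.5621$ found numerically in \cite{gadrich} at $10$ and $100$ defects per item.

\section{Comparison with Capture-Recapture estimation}
\label{comparison}

If the true matching is known, the Capture-Recapture estimator has asymptotic variance
$$V_{CR}=\frac\lambda n\Big(1+\frac{(1-p_1)(1-p_2)}{p_1p_2}\Big)$$
(see \cite{gadrich}, Section 5). By Theorems \ref{minimax} and \ref{efficient}, the cost of not knowing the matching is thus a factor $V/V_{CR}\asymp n/M$.

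One might try instead to recover the matching and then apply Capture-Recapture. The same number $M$ limits how far this can succeed.

\begin{theorem}\label{links}
Let $\omega\in K$. For a matching drawn from the conditional distribution of the true matching given the data, the expected number of correct pairs lies between $cM$ and $CM$. For any matching computed from the data, even with knowledge of $\omega$, it is at most $C\sqrt{nM}$.
\end{theorem}

\begin{proof}
Let $\pi_{xy}$ be the conditional probability that $x$ and $y$ form a true pair. By (\ref{lik}) and Lemma \ref{HL},
$$\pi_{xy}=w_{xy}\,g_x\,g_y^{(x)}\leq\min(1,w_{xy}/s^2)\leq C\tw_{xy}.$$
The first expectation in the theorem equals $E\sum\pi_{xy}^2$, which is at most $CM$ by (\ref{means}). The quantity $E\sum\pi_{xy}\tw_{xy}$ is the expected sum of $\tw$ over the true pairs, namely $\theta M$. By Cauchy--Schwarz,
$$E\sum\pi_{xy}^2\geq\frac{(\theta M)^2}{E\sum\tw_{xy}^2}\geq cM.$$
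Any matching $\sigma$ has at most $R_1$ edges, so
$$E\sum_{xy\in\sigma}\pi_{xy}\leq\Big(ER_1\cdot E\sum\pi_{xy}^2\Big)^{1/2}\leq C\sqrt{nM}.\qedhere$$
\end{proof}

A positive fraction of the records can therefore be matched correctly if and only if $M\asymp n$, whereas estimation of $\lambda$ needs only $M\to\infty$. For two cameras, matching requires errors no larger in order than the spacing $n^{-1/d}$ between defects. Estimation requires only $r\to0$, however slowly. Up to constants, the precision is that of a Capture-Recapture experiment with as many joint detections as a random draw from the conditional distribution of matchings gets right.

These conclusions have the following limits.
\begin{itemize}
\item[(1)] Except in Theorem \ref{free}, $Q$ is known. The lower bounds remain valid when it is not, but we have not determined the general cost of estimating $Q$ from the same lists.
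\item[(2)] Detection is independent between inspectors and equally likely for all defects, as in ordinary two-list Capture-Recapture. Our constants are not uniform as $p_1$ or $p_2$ approaches $0$ or $1$.
\item[(3)] Theorem \ref{efficient} concerns the exact maximizer of a sum over matchings, whose computation we have not addressed. Once $\ell^\circ$ is available, the estimator of Theorem \ref{upper} needs only $R_1R_2$ evaluations of it, and loses at most a constant factor.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ajanki} Ajanki, O., Erd\H{o}s, L. \& Kr\"uger, T. (2019). Quadratic vector equations on complex upper half-plane. {\em Memoirs of the American Mathematical Society} 261.

\bibitem{bai} Bai, Z. \& Hsing, T. (2005). The broken sample problem. {\em Probability Theory and Related Fields} 131: 528--552.

\bibitem{borchers} Borchers, D. L., Nightingale, P., Stevenson, B. C. \& Fewster, R. M. (2022). A latent capture history model for digital aerial surveys. {\em Biometrics} 78: 274--285.

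\bibitem{degroot} DeGroot, M. H. \& Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. {\em Annals of Statistics} 8: 264--278.

\bibitem{fan} Fan, Z., Wee, T. L. H. \& Yang, K. Y. (2026). Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542.

\bibitem{fellegi} Fellegi, I. P. \& Sunter, A. B. (1969). A theory for record linkage. {\em Journal of the American Statistical Association} 64: 1183--1210.

\bibitem{fewster} Fewster, R. M., Stevenson, B. C. \& Borchers, D. L. (2016). Trace-contrast models for capture-recapture without capture histories. {\em Statistical Science} 31: 245--258.

\bibitem{gadrich} Gadrich, T. \& Katriel, G. (2017). Estimating the rate of defects under imperfect sampling inspection - a new approach. arXiv:1707.00114.

\bibitem{green} Green, P. J. \& Mardia, K. V. (2006). Bayesian alignment using hierarchical models, with applications in protein bioinformatics. {\em Biometrika} 93: 235--254.

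\bibitem{gretton} Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. \& Smola, A. (2012). A kernel two-sample test. {\em Journal of Machine Learning Research} 13: 723--773.

\bibitem{heilmann} Heilmann, O. J. \& Lieb, E. H. (1972). Theory of monomer-dimer systems. {\em Communications in Mathematical Physics} 25: 190--232.

\bibitem{jiao} Jiao, S., Wu, Y. \& Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

\bibitem{johndrow} Johndrow, J. E., Lum, K. \& Dunson, D. B. (2017). Theoretical limits of record linkage and microclustering. arXiv:1703.04955.

\bibitem{last} Last, G. \& Penrose, M. (2017). {\em Lectures on the Poisson Process}. Cambridge: Cambridge University Press.

\bibitem{royle} Royle, J. A. (2004). $N$-mixture models for estimating population size from spatially replicated counts. {\em Biometrics} 60: 108--115.

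\bibitem{stevenson} Stevenson, B. C., Borchers, D. L. \& Fewster, R. M. (2019). Cluster capture-recapture to account for identification uncertainty on aerial surveys of animal populations. {\em Biometrics} 75: 326--336.

\bibitem{sweeting} Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. {\em Annals of Statistics} 8: 1375--1381.

\bibitem{tancredi} Tancredi, A. \& Liseo, B. (2011). A hierarchical Bayesian approach to record linkage and population size problems. {\em Annals of Applied Statistics} 5: 1553--1585.

\bibitem{vaart} van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge: Cambridge University Press.

\end{thebibliography}
\end{document}
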